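# A One-Line Proof of the Error Bound between Negative Entropy and Prediction Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that gathers information can be rewarded for the negative entropy of its belief or, more cheaply, for predicting an unknown variable correctly. Satsangi, Lim, Whiteson, Oliehoek and White (AAMAS 2020) bounded the difference between these two objectives. Their proof reduces the problem to a family of extremal beliefs and then solves two successive optimization problems. We obtain the same bound in one line, by averaging the inequality $x\ge 1+\log x$ under the agent's belief. The proof has no cases and no optimization, and it removes the original restriction on the size of the rewards. It also shows when the bound is attained, and that the bound remains valid if the agent samples its prediction from its belief.

## 1 Introduction

In active perception, an agent chooses what to observe in order to learn about an unknown variable $y$. A camera network, for example, must decide which camera to consult to locate a person. The natural measure of progress is the decrease in the entropy of the agent's belief about $y$. Evaluating it requires belief inference, however, whereas a *prediction reward* only requires checking a guess against a label.

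Satsangi et al. [9, Theorem 3.3] justify exchanging one objective for the other. They show that the best expected prediction reward, shifted by a constant, falls below the negative entropy by at most an explicit amount. Their proof searches for the belief at which this error is largest.

In this paper we show that the search can be skipped. The best prediction is at least as good as one drawn at random from the belief. The reward of this random prediction is an average under the belief, and so is the negative entropy, so the two can be compared term by term. The inequalities involved are classical (see Section 3.3). Our contribution is the observation that they give the whole theorem, with its exact constant.

## 2 Problem Setting

We use the setting of [9]. The unknown variable takes values in $Y=\{1,\dots,n_y\}$. Its conditional distribution given the agent's past actions and observations is the *belief* $\mathbf b$, an element of

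$$\Delta=\Big\{\mathbf b\in[0,1]^{n_y}:\ \sum_i b_i=1\Big\}.$$

The results hold for each belief separately, so nothing is assumed about the dynamics of the environment. Logarithms are natural. Every sum weighted by $b_i$ runs over the indices with $b_i>0$, in keeping with the convention $0\log 0=0$.

The agent earns $r'$ for a correct prediction and $r''$ for an incorrect one, and we write $m=r'-r''$. Predicting $j$ thus corresponds to the reward vector $\mathbf r_j$ with $r'$ in position $j$ and $r''$ elsewhere.

## 3 A Direct Comparison of Negative Entropy and Prediction Rewards

This section states the bound informally, sets up the notation and gives the proof. We then draw some consequences and compare the argument with earlier ones.

**Informal Theorem Statement:** If a correct prediction earns $m>0$ more than an incorrect one, then the shifted prediction reward is within $\log(e^m+n_y-1)-1-\log m$ of the negative entropy at every belief.

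### 3.1 Main Theoretical Result

Table 1 defines the quantities in the theorem. The functions $\rho$, $\rho^*$ and $\rho'$ are those of [9]. The definition of $\rho^*$ immediately gives $\rho'\le\rho$, so the task is to bound $\rho-\rho'$ from above.

**Table 1: Notation**

| Symbol | Definition | Meaning |
|---|---|---|
| $\rho(\mathbf b)$ | $\sum_i b_i\log b_i$ | negative entropy, $-H(\mathbf b)$ |
| $\rho^*(\mathbf x)$ | $\max_{\mathbf b\in\Delta}\big(\langle\mathbf b,\mathbf x\rangle-\rho(\mathbf b)\big)$ | Fenchel conjugate of $\rho$ |
| $\rho'(\mathbf b)$ | $\max_{j\in Y}\big(\langle\mathbf b,\mathbf r_j\rangle-\rho^*(\mathbf r_j)\big)$ | shifted prediction reward |
| $C$ | $-r''+\log\big(e^{r'}+(n_y-1)e^{r''}\big)$ | a constant, equal to $\log(e^m+n_y-1)$ |

We use two textbook facts.

**Property 1:** For $x>0$ we have $x\ge 1+\log x$, with equality exactly when $x=1$.

**Property 2:** $\rho^*(\mathbf x)=\log Z$, where $Z=\sum_{i\in Y}e^{x_i}$ [2, p. 93].

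As in [9], Property 2 serves only to write out $\rho'$. It is itself a consequence of Property 1: with $q_i=e^{x_i}/Z$,

$$\langle\mathbf b,\mathbf x\rangle-\rho(\mathbf b)-\log Z=\sum_i b_i\log\frac{q_i}{b_i}\le\sum_i b_i\Big(\frac{q_i}{b_i}-1\Big)\le 0,$$

and equality holds at $\mathbf b=\mathbf q$.

Since $\langle\mathbf b,\mathbf r_j\rangle=r''+mb_j$ and $\rho^*(\mathbf r_j)=r''+C$, the shifted expected reward for predicting $j$ is $mb_j-C$.

**Theorem 3.1** (Satsangi et al. [9] for $1\le m\le n_y$). *Let $m>0$, and put*

$$\epsilon_1=\log\frac1m-1,\qquad \epsilon_2=\log\frac1{n_y}-\frac m{n_y}.$$

*Then every $\mathbf b\in\Delta$ satisfies*

$$\rho(\mathbf b)-\rho'(\mathbf b)\ \le\ \epsilon_1+C\ \le\ \max\{\epsilon_1,\epsilon_2\}+C.$$

*Proof.* A maximum is at least a weighted average. Using this, and then Property 1 with $x=mb_j$,

$$\rho'(\mathbf b)+C=\max_j\, mb_j\ \ge\ \sum_j b_j\,(mb_j)\ \ge\ \sum_j b_j\big(1+\log m+\log b_j\big)=\rho(\mathbf b)-\epsilon_1. \tag{1}$$

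Rearranging gives the claim. ∎

**Corollary 3.2** (0-1 rewards [9]). *For $r'=1$ and $r''=0$, every $\mathbf b\in\Delta$ satisfies $\rho(\mathbf b)-\rho'(\mathbf b)\le-1+\log(e+n_y-1)$.*

*Proof.* Here $m=1$, so $\epsilon_1=-1$ and $C=\log(e+n_y-1)$. ∎

### 3.2 Consequences of the Proof

The proof of Theorem 3.1 is complete and uses nothing from this subsection.

**The second constant is redundant:** By Property 1,

$$\epsilon_1-\epsilon_2=\frac m{n_y}-1-\log\frac m{n_y}\ge0.$$

The bound $\max\{\epsilon_1,\epsilon_2\}+C$ stated in [9] is therefore always equal to $\epsilon_1+C$.

**Attaining the bound:** The second inequality in (1) is an equality exactly when every nonzero $b_j$ equals $1/m$, and then the first is an equality too. Hence the bound is attained if and only if $m\in\{1,\dots,n_y\}$ and $\mathbf b$ is uniform on $m$ values.

**Sampling the prediction:** Suppose that the agent draws its prediction from $\mathbf b$ instead of choosing the most probable value. Its shifted expected reward is then $\bar\rho(\mathbf b)=m\sum_jb_j^2-C$. The two inequalities in (1) say that

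$$\rho(\mathbf b)-\rho'(\mathbf b)\ \le\ \rho(\mathbf b)-\bar\rho(\mathbf b)\ \le\ \epsilon_1+C.$$

So this weaker predictor has the same guarantee as the optimal one.

### 3.3 Connection to Existing Literature

The only earlier proof of the theorem that we know of is the one in [9]. It has four stages.

1. With $b_1=\max_i b_i$ fixed, it argues that the entropy is smallest at a belief of the form $(b_1,\dots,b_1,1-kb_1,0,\dots,0)$.
2. It differentiates the resulting error twice to show convexity in $b_1$.
3. It treats the endpoints $b_1=1/k$ and $b_1=1/n_y$ separately.
4. It maximizes $-\log k-m/k$ over real $k$, using two more derivatives.

None of these stages occurs in (1), either explicitly or inside a cited result. They can be avoided because stage 4, by allowing $k$ to be real, gives up the extra precision gained in stages 1–3.

Stage 1 is the sharp lower bound on entropy for a given largest probability. It is due to Kovalevsky [6] and Tebbe and Dwyer [12], and was rediscovered by Feder and Merhav [4]. Sason and Verdú [8, Theorem 2 and Remark 5] derive it from majorization and Schur concavity. Quoting that bound would shorten the proof in [9], but the optimization would remain to be done.

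Both inequalities in (1) are known in other contexts. The first, $\sum_jb_j^2\le\max_jb_j$, underlies the lower bound of Cover and Hart [3] on the nearest-neighbour error; see also [8, Eq. (3)]. The second is the tangent-line form of the standard inequality $H(\mathbf b)\ge-\log\sum_jb_j^2$, which is refined in [5, 13].

A close variant of (1) takes the two steps in the opposite order. It starts from the familiar min-entropy bound $H(\mathbf b)\ge-\log\max_jb_j$ (see [4] and [8, Eq. (2)]) and then applies Property 1 at $x=m\max_jb_j$. We have not seen either order used for this theorem. The order in (1) has the advantage of covering sampled predictions as well.

## 4 Related Work

Araya-López et al. [1] introduced $\rho$POMDPs, in which the reward depends on the belief, and approximated convex rewards by tangent planes. Spaan et al. [11] instead added prediction actions to a standard POMDP, and the two models were shown to be equivalent in [10]. The explicit error bound studied here, and its use in deep reinforcement learning, come from [9]. Lauri and Oliehoek [7] extend prediction rewards to teams of agents and refer to [1, 9] for the approximation error. These papers develop models and algorithms, whereas our concern is the proof of the bound.

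## 5 Conclusions & Future Work

The error bound of Satsangi et al. follows from applying $x\ge1+\log x$ at $x=mb_j$ and averaging under $\mathbf b$. This gives the original constant for every $m>0$, identifies the cases of equality, and extends the guarantee to sampled predictions. The comparison with a sampled prediction is available for any reward matrix. It would be interesting to know whether it also gives sharp bounds when different mistakes carry different costs.
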